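# Exact Aggregation of Logistic Regression Models in Data Cubes: The Number of Digits Needed for Discrete Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**—The logistic regression cube of Xi, Lin, and Chen keeps a coefficient vector and an information matrix in each cell and merges them approximately. We ask how many digits of these numbers make exact merging possible. Suppose that the covariate vectors, intercept included, come from a fixed known set of $M$ integer patterns spanning $\mathbb R^d$. Let $\theta=1+\max_F(|F|-1)/\operatorname{rk}F$, where $F$ ranges over nonempty sets of patterns. For every cell of $n$ tuples whose contingency table has relative frequencies bounded away from zero, each coefficient must be accurate to $\theta\log_2n-O(1)$ bits. Conversely, $\theta\log_2 n+O(1)$ bits per coefficient, the tuple count, and boundedly many check bits suffice for all but any prescribed fraction of the tables of size $n$. For balanced pattern sets, which include full factorial designs, the check bits can be dropped when the fraction is taken over all tables up to a given size. The coefficients then form a lossless code for the likelihood whose length is optimal up to an additive constant. We prove the same for coefficients stored with the information matrix, provided that no quadric contains many patterns. The cells need not share a model.

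**Index Terms**—data cubes, logistic regression, lossless aggregation, numerical precision, Diophantine approximation

## I. INTRODUCTION

A data cube answers queries about unions of cells from short summaries of those cells [8]. For linear regression the answers can be exact [5]. For logistic regression, Xi, Lin, and Chen [17] argue that the model of a union cannot be obtained from the models of its parts alone. They store each cell's maximum likelihood estimate (MLE) with its information matrix and take a matrix-weighted average. This is accurate when the cells are large and follow a common model.

*Example 1:* A health agency regresses a binary outcome on four yes/no risk factors, separately for each county and month. The likelihood of a cell depends on 21 integers: the frequencies of the 16 risk profiles and five sums over the positive cases. The agency retains only the sample size and the five fitted coefficients. Can it later compute the exact fit for a state and a year? ■

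A count of dimensions suggests that it cannot. The unknowns are integers, however, and the trailing digits of the coefficients carry information about them. This raises a quantitative question: *at what precision does a fitted model become an exactly mergeable summary, and how many of its digits are wasted?*

In this paper we answer the question, up to a bounded number of bits, for a fixed finite set of integer covariate patterns with an intercept. The precision is governed by the densest subset of the patterns. The lower bound holds for every table with relative frequencies bounded away from zero, and the upper bounds hold for most tables. For an arbitrary pattern set, the upper bound uses a constant number of check bits. For balanced pattern sets, with the cell size allowed to vary, it uses none, and only boundedly many digits are wasted. In Example 1 the answer is $4\log_2n+O(1)$ bits per coefficient. The five coefficients thus take essentially the same space as the 20 free integers that they encode.

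Section II defines the problem, and Section III collects facts about the likelihood. Section IV gives the scheme and the proofs. Section V contains examples, Section VI discusses related work, and Section VII concludes.

## II. CONCEPTS AND PROBLEM DEFINITION

### A. Cells and tables

A **design** is a finite set $X\subset\mathbb Z^d$, $d\ge2$, that spans $\mathbb R^d$ and whose elements have first coordinate 1. Its elements are called **patterns**. The design is fixed and known. Put $M=|X|$ and $m=M+d$.

A cell holds tuples $(x,y)\in X\times\{0,1\}$. Its **table** $u=(u_{xy})$ lists their multiplicities, and its **count** is $n=\sum u_{xy}$. Its **statistic** is

$$\sigma(u)=\big((n_x)_{x\in X},\,s\big)\in\mathbb Z^m,\qquad n_x=u_{x0}+u_{x1},\qquad s=\sum_xu_{x1}x .$$

The logistic log-likelihood is

$$l(\beta)=\beta^Ts-\sum_xn_x\log(1+e^{\beta^Tx}).$$

When it has a unique maximizer, we denote that maximizer by $\hat\beta(u)$. Statistics add when cells are merged, so the statistics of the base cells determine the exact answer to every query.

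### B. Exact aggregation

*Definition 1:* Let $\varepsilon>0$ and let $q$ be a positive integer. A table $u$ with an MLE is **$(\varepsilon,q)$-recoverable** if $\sigma(u')=\sigma(u)$ for every table $u'$ of the same count such that

$$\|\hat\beta(u')-\hat\beta(u)\|\le\varepsilon\quad\text{and}\quad\sigma(u')\equiv\sigma(u)\pmod q .$$

The residues modulo $q$ are the **check bits**. There are $m\lceil\log_2q\rceil$ of them, and none when $q=1$. If a table with an MLE is not recoverable, some coefficient vector of accuracy $\varepsilon/2$ is a valid summary of two different likelihoods.

Fractions of tables always refer to the uniform distribution. For a given count, this is the distribution obtained by drawing the joint law of $(x,y)$ uniformly from the simplex and then sampling independent tuples. In particular, we never assume that a logistic model is true.

*Definition 2:* A **flat** is the intersection of $X$ with a linear subspace. Its rank $\operatorname{rk}F$ is the dimension of its span. The **precision exponent** of $X$ is

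$$\theta=1+\max_{F\ne\emptyset}\frac{|F|-1}{\operatorname{rk}F},\tag{1}$$

where $F$ ranges over flats. The design is **balanced** if $F=X$ is the only maximizer. In that case $\theta=(m-1)/d$.

### C. Previous work on logistic regression cubes

The asymptotically lossless compression representation (ALCR) of [17] is the pair $(\hat\beta,A)$, where $A=-l''(\hat\beta)$. Cells are merged by

$$\tilde\beta=\Big(\sum_kA_k\Big)^{-1}\sum_kA_k\hat\beta_k.\tag{2}$$

For homogeneous cells of size $n$, under regularity conditions, [17] bounds the distance from (2) to the pooled MLE by $1/n$ up to logarithmic factors. We first study $\hat\beta$ alone and return to the full ALCR in Section IV-C.

## III. LOGISTIC REGRESSION ANALYSIS

Let $\mu(t)=e^t/(1+e^t)$. For $w=((w_x),s)\in\mathbb R^m$, define

$$L_\beta w=\sum_xw_x\,\mu(\beta^Tx)\,x-s,\qquad A_\beta w=\sum_xw_x\,\dot\mu(\beta^Tx)\,xx^T .$$

We abbreviate $L_\beta\sigma(u)$ to $L_\beta u$, and likewise for $A_\beta$. The likelihood equation is $L_{\hat\beta(u)}u=0$, which is linear in the data once $\hat\beta$ is given. Since the derivatives of $\mu$ are bounded,

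$$\|(L_\beta-L_{\beta'})w\|+\|(A_\beta-A_{\beta'})w\|\le C\|w\|\,\|\beta-\beta'\|.\tag{3}$$

All these definitions extend to tables with real entries. Call a real table **$(\rho,N)$-regular** if its count is at most $N$ and every entry is at least $\rho N$. Among integer tables of count $N$, or of count at most $N$, the irregular ones form a fraction at most $C_0(\rho+1/N)$, where $C_0$ depends only on $M$. The other positive constants $c,C,\alpha$ may depend on $X$ and $\rho$ and may change from line to line.

*Lemma 3.1:* There is a constant $R_0$ such that every $(\rho,N)$-regular real table has an MLE of norm at most $R_0$. Let $\Theta$ be the ball of radius $R_0+d$ about the origin. For such a table and $\beta\in\Theta$,

$$(\beta-\hat\beta(u))^TL_\beta u\ge cN\|\beta-\hat\beta(u)\|^2,\qquad\text{so}\qquad\|\beta-\hat\beta(u)\|\le\frac CN\|L_\beta u\|.\tag{4}$$

*Proof:* We have $l(\beta)\le-\rho N\sum_x|\beta^Tx|$ and $l(0)\ge-N\log2$. Since $X$ spans $\mathbb R^d$, the strictly concave function $l$ has its maximizer in a fixed ball. On $\Theta$, the derivative $A_\beta u$ of $L_\beta u$ is at least $cN$ times the identity. Integrating along a segment gives (4). ■

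Recovering the statistic is also necessary for exact aggregation. Suppose that $w=\sigma(u')-\sigma(u)\ne0$. Then $L_\beta w$ is not identically zero, as the limits in (5) below show. As $u''$ ranges over tables, the MLEs of $u+u''$ are dense in $\mathbb R^d$: take $u''$ large with success proportions close to $\mu(\beta^Tx)$. Hence some $u''$ gives different pooled models when merged with $u$ and with $u'$.

## IV. LOSSLESS COMPRESSION AND AGGREGATION FOR LOGISTIC REGRESSION

### A. Compression and aggregation scheme

Fix $\rho$, $q$, and a tolerance $\varepsilon'\le1$.

- **Compression.** Store the count $n$, the residues $\sigma(u)\bmod q$, and a vector $b$ with $\|b-\hat\beta(u)\|\le\varepsilon'$.
- **Aggregation.** For each cell, form $\tilde L$ from $L_b$ by replacing each $\mu(b^Tx)$ with a rational number within $\varepsilon'$ of it. Find an integer table $u'$ with count $n$, entries at least $\rho n$, the stored residues, and $\|\tilde Lu'\|_\infty\le C_1n\varepsilon'$. Add the statistics $\sigma(u')$ over the queried cells and maximize the resulting likelihood.

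If $u$ is $(\rho,n)$-regular, (3) shows that it is feasible for a suitable constant $C_1$. By (4), every feasible table has its MLE within $C\varepsilon'$ of $\hat\beta(u)$. So if $u$ is also $(\varepsilon,q)$-recoverable and $\varepsilon'=c\varepsilon$, the search returns the true statistic.

The search is an integer linear program in a fixed number of variables. For the tolerances used below, Lenstra's algorithm [12] solves it in time polynomial in $\log n$.

### B. Precision needed for exact aggregation

Recovery fails only if a nonzero integer vector of length $O(n)$ nearly lies in the kernel of $L_{\hat\beta}$. We show that the $\beta$ admitting such a vector have small volume. We then show that the MLEs, which form a discrete set, do not concentrate on these $\beta$.

We treat two settings together. In the **fixed setting** tables have count exactly $N$, and in the **free setting** they have count at most $N$.

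For a flat $F$, let $W_F\subset\mathbb R^m$ consist of the vectors with $w_x=0$ for $x\notin F$ and $s\in\operatorname{span}F$. In the fixed setting we also require $\sum_xw_x=0$. For nonempty $F$, the dimension of $W_F$ is $|F|+\operatorname{rk}F$ in the free setting and one less in the fixed setting.

Starting from $F_0=\emptyset$, choose a flat $F_j\supsetneq F_{j-1}$ that maximizes

$$\theta_j=\frac{\dim W_{F_j}-\dim W_{F_{j-1}}}{\operatorname{rk}F_j-\operatorname{rk}F_{j-1}},$$

and stop at $F_J=X$. Since $F_{j+1}$ was a candidate at step $j$, we have $\theta_1\ge\dots\ge\theta_J\ge1$. In the fixed setting, $\theta_1=\theta$.

Write $W_j=W_{F_j}$, $U_j=\operatorname{span}F_j$, and $Y_j=W_j/W_{j-1}$. Quotients carry quotient norms, and bars denote images in them. Let $\Gamma_j$ be the image of $\mathbb Z^m\cap W_j$ in $Y_j$. It is a full lattice because the subspaces are rational. The map $L_\beta$ induces

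$$L^j_\beta:Y_j\to U_j/U_{j-1}.$$

Both $L^j_\beta$ and the restriction of $L_\beta$ to $W_j$ depend only on the orthogonal projection of $\beta$ onto $U_j$.

For a family of linear maps $R_\beta$ and a subspace $Z$, write $r(Z)=\max_\beta\dim R_\beta Z$.

*Lemma 4.1:* For the family $L^j_\beta$, every subspace $Z\subset Y_j$ satisfies $\dim Z\le\theta_j\,r(Z)$.

*Proof:* An element of $Y_j$ is described by $(w_x)_{x\in F_j\setminus F_{j-1}}$ and $\bar s\in U_j/U_{j-1}$. Let $S$ and $Z'$ be the image and kernel of $w\mapsto\bar s$ on $Z$. Put $r=r(Z)$.

Call $\xi\in\mathbb R^d$ *admissible* if the numbers $\xi^Tx$, $x\in X$, are negative and distinct. The intercept ensures that such a $\xi$ exists. Order the patterns by decreasing $\xi^Tx$. The *leading pattern* of a nonzero $w\in Z'$ is the first $x$ with $w_x\ne0$. Let $I$ be the set of leading patterns. Gaussian elimination gives $|I|=\dim Z'$, so $\dim Z=\dim S+|I|$.

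As $\lambda\to\infty$,

$$L^j_{\lambda\xi}w\to-\bar s\quad(w\in Z),\qquad\frac{L^j_{\lambda\xi}w}{\mu(\lambda\xi^Tx)}\to w_x\bar x\quad(w\in Z'\text{ with leading pattern }x).\tag{5}$$

Linear independence is an open condition. Therefore $T=S+\operatorname{span}\{\bar x:x\in I\}$ has dimension at most $r$. The set $H=\{x\in F_j:\bar x\in T\}$ is a flat containing $F_{j-1}$ and $I$, and $\operatorname{rk}H-\operatorname{rk}F_{j-1}\le r$.

Except when $j=1$ in the fixed setting, the maximality of $\theta_j$ gives $|H\setminus F_{j-1}|\le(\theta_j-1)r$. Together with $\dim S\le r$, this proves the claim.

In the remaining case we may assume $I\neq\emptyset$. Maximality gives $|H|-1\le(\theta_1-1)r$, which suffices if $\dim S<r$. Suppose that $\dim S=r$. Then $T=S$ for every admissible $\xi$, so all leading patterns, under all admissible orders, lie in $H$. The reverse of our order is admissible: replace $\xi$ by $-\xi$ and decrease its first coordinate. Thus the first and last patterns in the support of any nonzero $w\in Z'$ both lie in $H$. They are distinct because $\sum w_x=0$. Hence the last element of $H$ is not in $I$, and $|I|\le|H|-1$. ■

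We next use the quantitative nondivergence theorem of Kleinbock and Margulis. A continuous function $f$ is *$(C,\alpha)$-good* on a set if, for every ball $B$ in the set and every $\eta>0$,

$$\operatorname{vol}\{t\in B:|f(t)|<\eta\}\le C\big(\eta/\sup\nolimits_B|f|\big)^\alpha\operatorname{vol}B.$$

Near any point, polynomials of bounded degree are good with uniform constants, and so are maxima of their absolute values [11, Lemma 3.1 and Proposition 3.4]. We need the following statement [11, Theorem 5.2].

> Let $B$ be a ball, let $\tilde B$ be the concentric ball with $3^k$ times its radius, and let $\Phi:\tilde B\to GL_k(\mathbb R)$ be continuous. Suppose that for every nonzero primitive subgroup $\Delta\subset\mathbb Z^k$, the covolume of $\Phi(t)\Delta$ in its span is $(C,\alpha)$-good on $\tilde B$ and has supremum at least $c_0>0$ on $B$. Then the $t\in B$ for which $\Phi(t)\mathbb Z^k$ has a nonzero vector shorter than $\eta$ have volume at most $C'\eta^\alpha\operatorname{vol}B$. The constant $C'$ depends only on $C,\alpha,c_0$ and the dimensions.

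*Lemma 4.2:* Let $\Gamma$ be a full lattice in a Euclidean space $Y$. Let $R_\beta$ be linear maps on $Y$ whose matrix entries, in a basis of $\Gamma$ and a fixed basis of the target, are rational functions over $\mathbb Q$ of $t=(e^{\beta_1},\dots,e^{\beta_d})$ with denominators positive for $t>0$. Suppose that $\dim Z\le\tau\,r(Z)$ for every subspace $Z\subset Y$. For $Q\ge1$ and $\eta>0$, put

$$E(Q,\eta)=\{\beta:\ \|w\|\le\eta Q\text{ and }\|R_\beta w\|\le\eta Q^{1-\tau}\text{ for some }w\in\Gamma\setminus\{0\}\}.$$

On any fixed ball, $E(Q,\eta)$ has volume at most $C\eta^\alpha$, uniformly in $Q$.

*Proof:* Identify $\Gamma$ with $\mathbb Z^k$ and work in the coordinates $t$. By compactness, it suffices to treat one small ball $B$ in the positive orthant. Let $G(t)$ be the matrix obtained by stacking $Q^{-1}I_k$ on $Q^{\tau-1}R_\beta$. Put $\Phi=(G^TG)^{1/2}$, so that $\|\Phi w\|=\|Gw\|$.

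Let $\Delta$ be a subgroup of rank $\ell$. The covolume of $\Phi(t)\Delta$ is the Euclidean norm of the vector of $\ell\times\ell$ minors of $G(t)$ applied to a basis of $\Delta$. Let $P_0$ be an integer polynomial, positive for $t>0$, that clears all denominators of $R_\beta$. After multiplication by $P_0^k$, the minors are polynomials of bounded degree. The covolume is therefore within constant factors of a maximum of absolute values of such polynomials. It is good uniformly in $\Delta$ and $Q$.

Let $r=r(\operatorname{span}\Delta)$. At a point where this rank is attained, choose $r$ rows of $R_\beta$ that are independent on $\operatorname{span}\Delta$. Complete them with $\ell-r$ rows of $I_k$ to obtain a nonzero minor. This minor equals

$$Q^{\tau r-\ell}\,P(t)/P_0(t)^k,$$

where $P$ is a nonzero integer polynomial of bounded degree. We have $\tau r\ge\ell$, and $\sup_B|P|\ge c$ by equivalence of norms on polynomials of bounded degree. Both hypotheses of the quoted theorem hold. For $\beta\in E(Q,\eta)$, the lattice $\Phi(t)\mathbb Z^k$ has a nonzero vector of length at most $C\eta$, and the result follows. ■

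Let $E_j(Q,\eta)$ be this set for the family $L^j_\beta$, the lattice $\Gamma_j$, and $\tau=\theta_j$. For $i\le j$, membership in $E_i$ depends only on the projection onto $U_j$. Lemmas 4.1 and 4.2 and Fubini's theorem give

$$\operatorname{vol}_{U_j}\big(E_i(Q,\eta)\cap U_j\cap\Theta\big)\le C\eta^\alpha\qquad(i\le j).\tag{6}$$

A **move on $F_j$** is a real array $z=(z_{xy})$ that vanishes for $x\notin F_j$ and, in the fixed setting, sums to zero. The map $\sigma$ sends these moves onto $W_j$.

*Lemma 4.3:* Let $Q\ge1$, $0<\eta\le1$, and $\beta\notin\bigcup_{i\le j}E_i(Q,\eta)$. In the space of moves on $F_j$, the lattice of integer moves has a measurable fundamental domain on which

$$\|z\|\le C\eta^{-m}Q,\qquad\|L_\beta z\|\le C\eta^{-m}Q^{1-\theta_j}.\tag{7}$$

*Proof:* We first show, by induction on $j$, that every $w\in W_j$ is congruent modulo $\mathbb Z^m\cap W_j$ to a vector satisfying (7). There is nothing to prove for $W_0=0$.

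Give $Y_j$ the norm

$$\max\big(Q^{-1}\|\bar w\|,\ Q^{\theta_j-1}\|L^j_\beta\bar w\|\big).$$

Let $k=\dim Y_j$ and $r=\dim U_j/U_{j-1}$, so that $k=\theta_jr$. Integrating first over $\bar s$ shows that the unit ball has volume at least $cQ^{k-r}Q^{(1-\theta_j)r}=c$. The first successive minimum of $\Gamma_j$ exceeds $\eta$. By Minkowski's second theorem [4], the product of all successive minima is at most $C$. The largest of them, and hence the covering radius, is at most $C\eta^{-m}$.

After subtracting an integer vector, we may thus assume that $\bar w$ has norm at most $C\eta^{-m}$. Lift $\bar w$ to a vector $w'\in W_j$ of least length. Adjust its $s$-part by an element of $U_{j-1}$ so that $L_\beta w'$ is orthogonal to $U_{j-1}$. Then $w'$ satisfies (7), and $w-w'\in W_{j-1}$. The induction hypothesis and $\theta_{j-1}\ge\theta_j$ complete the step.

Now let $z$ be a move. There is a fixed integer $a\ge1$ such that every element of $a(\mathbb Z^m\cap W_j)$ is the statistic of an integer move. Apply the preceding result to $\sigma(z)/a$. After subtracting an integer move from $z$, we find that $\sigma(z)$ satisfies (7). The kernel of $\sigma$ on moves is a rational subspace, so subtracting an integer move in it gives $\|z\|\le C(\|\sigma(z)\|+1)$. The integer translates of the compact set (7) therefore cover the space of moves, and this set contains a measurable fundamental domain. ■

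The next lemma passes from volumes to numbers of tables. Let $\hat b(u)$ denote the orthogonal projection of $\hat\beta(u)$ onto $U_j$.

*Lemma 4.4:* Let $1\le Q\le N$. Tile $U_j$ by half-open cubes of side $\varepsilon=Q^{-\theta_j}$, and let $E$ be a union of tiles. In either setting, the $(\rho,N)$-regular integer tables with $\hat b(u)\in E$ form a fraction at most

$$C\big(\operatorname{vol}E+(Q/N)^c\big)$$

of all integer tables.

*Proof:* We round real tables to integer tables without changing the tile of $\hat b$. This produces so many integer tables outside $E$ that few remain inside it.

Let $p=2M-1$ in the fixed setting and $p=2M$ in the free setting. The number of integer tables is of order $N^p$. Let $\mathcal Y$ be the set of regular real tables in the given setting whose entries off $F_j$ are integers. It is a union of convex slices parallel to the space of moves. Give each slice Lebesgue measure, normalized so that the integer moves have covolume one, and let $\nu$ be the sum of these measures. Counting lattice points slice by slice shows that $\mathcal Y$ contains $\nu(\mathcal Y)+O(N^{p-1})$ integer tables.

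We claim that every Borel set $E'\subset U_j$ satisfies

$$\nu\{u\in\mathcal Y:\hat b(u)\in E'\}\le CN^p\operatorname{vol}(E'\cap\Theta).\tag{8}$$

Choose a basis of $U_j$ from $F_j$. Hold all $n_x$ fixed, and vary $u_{x1}$ only for $x$ in this basis. Two such tables $u,u'$ have $L_{\hat\beta(u')}u=s'-s\in U_j$. By (4) and (3),

$$(\hat b(u')-\hat b(u))^T(s'-s)\ge cN\|\hat\beta(u')-\hat\beta(u)\|^2\ge c\|s'-s\|^2/N.$$

The varying entries are therefore a $CN$-Lipschitz function of $\hat b$. Integrating and summing over the other coordinates gives (8).

Put $\gamma=Q/N$ and $\eta=\gamma^{1/(2m)}$. Call a tile *usable* if it is not part of $E$ and contains a point $\beta$ outside $\bigcup_{i\le j}E_i(Q,\eta)$. By (6), the other tiles occupy volume at most $\operatorname{vol}E+C\eta^\alpha$ in $\Theta$. For each usable tile, fix such a $\beta$ and the fundamental domain $\mathcal P$ from Lemma 4.3. On $\mathcal P$,

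$$\|z\|\le C\gamma^{1/2}N,\qquad\|L_\beta z\|\le C\gamma^{1/2}N\varepsilon.$$

Let $u\in\mathcal Y$ have $\hat b(u)$ in this tile. Write $u=v+z$ with $v$ integral and $z\in\mathcal P$. If $u$ is farther than $C\gamma^{1/2}N$ from the relative boundary of its slice, then $v\in\mathcal Y$. Moreover, by (3),

$$\|L_{\hat\beta(u)}v\|=\|L_{\hat b(u)}z\|\le\|L_\beta z\|+C\varepsilon\|z\|\le C\gamma^{1/2}N\varepsilon .$$

Then (4) gives $\|\hat b(v)-\hat b(u)\|\le C\gamma^{1/2}\varepsilon$. If $\hat b(u)$ is farther than this from the boundary of its tile, then $\hat b(v)$ lies in the same tile.

By convexity of the slices and (8), the two boundary conditions exclude mass at most $C\gamma^{1/2}N^p$. Each resulting $v$ comes from a set of mass at most one, because its tile determines $\mathcal P$. The number of integer tables in $\mathcal Y$ with $\hat b\notin E$ is therefore at least

$$\nu(\mathcal Y)-CN^p\big(\operatorname{vol}E+\eta^\alpha+\gamma^{1/2}\big).$$

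Subtracting this from $\nu(\mathcal Y)+O(N^{p-1})$ and using $1/N\le\gamma$ proves the lemma. ■

We can now determine the required precision, beginning with the lower bound.

*Theorem 4.1:* For every design, every $\rho>0$, and every $q\ge1$, there is a constant $C$ with the following property. For all large $n$, no table with count $n$ and all entries at least $\rho n$ is $(Cn^{-\theta},q)$-recoverable.

*Proof:* In this proof constants may also depend on $q$. Let $F$ attain the maximum in (1). Put $r=\operatorname{rk}F$ and $k=|F|-1+r=\theta r$. Fix $k$ integer moves on $F$, each summing to zero, with linearly independent statistics.

Given the table $u$, consider the combinations of these moves with coefficients in $\{0,q,\dots,q\lfloor cn\rfloor\}$. There are at least $(cn)^k$ of them, and $L_{\hat\beta(u)}$ maps them into a ball of radius $Cn$ in $\operatorname{span}F$. By the pigeonhole principle, two images are within $Cn^{1-\theta}$ of each other.

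Let $z$ be the difference of the two combinations. For small $c$, the table $u'=u+z$ is $(\rho/2,n)$-regular. It has the same count and residues as $u$ and a different statistic. By (4), $\|\hat\beta(u')-\hat\beta(u)\|\le Cn^{-\theta}$. ■

*Theorem 4.2:* For every design and every $\delta>0$, there is an integer $q$ with the following property. For all large $n$, at least a fraction $1-\delta$ of the tables of count $n$ are $(n^{-\theta},q)$-recoverable.

*Proof:* Use the fixed setting with $N=n$. Choose $\rho$ so that, for large $n$, the irregular tables form a fraction at most $\delta/2$.

Suppose that a regular table $u$ is not recoverable, and let $u'$ witness this. Then $w=(\sigma(u')-\sigma(u))/q$ is a nonzero integer vector with $\sum w_x=0$. The two likelihood equations give $qL_{\hat\beta(u)}w=(L_{\hat\beta(u)}-L_{\hat\beta(u')})u'$. By (3),

$$\|w\|\le Cn/q,\qquad\|L_{\hat\beta(u)}w\|\le Cn^{1-\theta}/q.$$

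Let $j$ be the least index with $w\in W_j$, so that $\bar w\in\Gamma_j\setminus\{0\}$.

Fix $\gamma\in(0,1)$, and tile $U_j$ by cubes of side $(\gamma n)^{-\theta_j}$. For every $\beta$ in the tile of $\hat b(u)$, (3) and $\theta_j\le\theta$ give

$$\|L^j_\beta\bar w\|\le C\gamma^{-\theta}n^{1-\theta_j}/q.$$

The whole tile thus lies in $E_j(n,C\gamma^{-\theta}/q)\cap\Theta$. Bound the total volume of such tiles by (6), apply Lemma 4.4 with $Q=\gamma n$, and sum over $j$. The regular tables that are not recoverable form a fraction at most

$$C\big((\gamma^{-\theta}/q)^\alpha+\gamma^c\big).$$

Choosing first $\gamma$ and then $q$ makes this at most $\delta/2$. ■

The check bits are needed in this proof because Lemma 4.4 controls the MLEs only on scales coarser than $N^{-\theta_j}$. For a balanced design, varying the count gives control on a finer scale.

*Theorem 4.3:* Let the design be balanced. For every $\delta>0$ there is a $\kappa>0$ with the following property. For all large $N$, at least a fraction $1-\delta$ of the tables of count at most $N$ are $(\kappa n^{-\theta},1)$-recoverable, where $n$ is the table's own count.

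*Proof:* Use the chain of the free setting, and put $F=F_{J-1}$. Then

$$\theta_J=1+\frac{M-|F|}{d-\operatorname{rk}F}>1+\frac{M-1}{d}=\theta.\tag{9}$$

The inequality is immediate if $F$ is empty. Otherwise it follows from $(|F|-1)/\operatorname{rk}F<(M-1)/d$.

Choose $\rho$ as in the last proof, and let $\varepsilon=\kappa_1N^{-\theta}$ with $0<\kappa_1\le1$. Tile $\mathbb R^d$ by cubes of side $\varepsilon$, and put $V_0=\{w\in\mathbb R^m:\sum w_x=0\}$. Suppose that a regular table $u$ is not $(\varepsilon,1)$-recoverable. As before, there is a nonzero $w\in\mathbb Z^m\cap V_0$ such that

$$\|w\|\le CN,\qquad\|L_\beta w\|\le CN\varepsilon\tag{10}$$

for all $\beta$ in the tile of $\hat\beta(u)$.

For a balanced design, the chain of the *fixed* setting has one step. Lemma 4.1 therefore gives $\dim Z\le\theta\,r(Z)$ for all $Z\subset V_0$. Apply Lemma 4.2 on $V_0$ with $\tau=\theta$, $Q=\varepsilon^{-1/\theta}$, and $\eta=C\kappa_1^{1/\theta}$. The tiles arising in (10) have total volume at most $C\kappa_1^{\alpha/\theta}$.

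Now apply Lemma 4.4 in the *free* setting, with $j=J$ and $Q=\varepsilon^{-1/\theta_J}$. By (9), $Q/N\to0$. The regular tables that are not $(\varepsilon,1)$-recoverable form a fraction at most $C\kappa_1^{\alpha/\theta}+o(1)$. This is at most $\delta/2$ for small $\kappa_1$ and large $N$. Regular tables have $n\ge\rho N$, so we may take $\kappa=\kappa_1\rho^\theta$. ■

The MLE of a regular table is bounded. In Theorem 4.3, the coefficients therefore occupy

$$d\theta\log_2N+O(1)=(m-1)\log_2N+O(1)\tag{11}$$

bits. The next result shows that no other summary is essentially shorter.

*Corollary 4.1:* Suppose that a summary of $B$ bits, together with the count, determines the statistic for at least half of the tables of count at most $N$. Then $B\ge(m-1)\log_2N-O(1)$. Hence (11) is optimal up to an additive constant.

*Proof:* Given the statistic, the entries $u_{x1}$ off a basis determine the table. So at most $(N+1)^{M-d}$ tables share a statistic. There are at least $cN^{2M}$ tables, and at most $(N+1)2^B$ pairs of a count and a summary. Thus $2^B\ge cN^{M+d-1}$. ■

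### C. Extension to the full ALCR

The ALCR consists of $D=d(d+3)/2$ numbers. Write $A(u)=A_{\hat\beta(u)}u$. Define **ALCR-recoverability** as in Definition 1, requiring in addition that the competing table satisfy $\|A(u')-A(u)\|\le\varepsilon n$. Let $h$ be the largest number of patterns on a quadric $\{x:x^TGx=0\}$, where $G\ne0$ is symmetric.

*Theorem 4.4:* Suppose that $h\le(m-1)/D$. Then the design is balanced, and Theorems 4.1 and 4.3 hold for ALCR-recoverability with $\theta$ replaced by

$$\theta^+=(m-1)/D.$$

At this precision, $(\hat\beta,A/n)$ again occupies the optimal $(m-1)\log_2N+O(1)$ bits.

*Proof:* A proper flat lies on a quadric. If it is nonempty, it has $(|F|-1)/\operatorname{rk}F\le h-1<(M-1)/d$, so the design is balanced.

The main step is to prove that $\dim Z\le\theta^+r(Z)$ for all $Z\subset V_0$, for the family $R_\beta=(L_\beta,A_\beta)$. Subtracting the first column of $A_\beta$ from $L_\beta$ does not change ranks. Since $\mu-\dot\mu=\mu^2$, it replaces $L_\beta$ by

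$$L'_\beta w=\sum_xw_x\,\mu(\beta^Tx)^2\,x-s.$$

Define $S$, $Z'$, $\xi$, and $I$ as in Lemma 4.1, so that $\dim Z=\dim S+|I|$. For $x\in I$, choose $w^x\in Z'$ with leading pattern $x$ and leading coefficient 1. For each $s$ in a basis of $S$, choose $w^s\in Z$ with $s$-part $s$. Put $\beta=\lambda\xi$ and $a_x=\dot\mu(\beta^Tx)$. As $\lambda\to\infty$, every $a_x\to0$, and

$$\frac{A_\beta w^x}{a_x}\to xx^T,\qquad\frac{L'_\beta w^x}{a_x^2}\to x,\qquad A_\beta w^s\to0,\qquad L'_\beta w^s\to-s.\tag{12}$$

Suppose first that the matrices $xx^T$, $x\in I$, do not span the symmetric matrices. Then $|I|\le h$. By (12), $r(Z)\ge\dim S+\min(1,|I|)$. Hence $\dim Z\le h\,r(Z)\le\theta^+r(Z)$.

Otherwise, let $I_2$ be the shortest final segment of $I$ whose matrices span, and let $I_1=I\setminus I_2$. Then $|I_2|\le h+1$. Choose $B\subset I_2$ whose matrices form a basis. For $x\in I_1$ and large $\lambda$, (12) gives bounded coefficients $c_{x'}$ such that

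$$w^x/a_x-\sum_{x'\in B}c_{x'}\,w^{x'}/a_{x'}\in\ker A_\beta.$$

Every $x'\in B$ comes after $x$, so $a_{x'}/a_x\to0$. The image of this vector under $L'_\beta/a_x$ therefore tends to $x$. In the same way, each $w^s$ can be corrected to a vector of $Z\cap\ker A_\beta$ whose image under $L'_\beta$ tends to $-s$. Consequently,

$$r(Z)\ge d(d+1)/2+k,\qquad k=\dim(S+\operatorname{span}I_1).$$

If $k=d$, then $r(Z)=D$ and $\dim Z\le m-1=\theta^+r(Z)$. If $k<d$, then $I_1$ lies in a hyperplane and $|I_1|\le h$. Since $d(d+1)/2\ge3$, we get $\dim Z\le k+2h+1\le h\,r(Z)$. This proves the rank inequality.

For sufficiency, let $u'$ be a competing table and $w=\sigma(u')-\sigma(u)$. Then

$$A_{\hat\beta(u)}w=A(u')-A(u)+(A_{\hat\beta(u)}-A_{\hat\beta(u')})u'.\tag{13}$$

By (3), (10) holds with $R_\beta$ in place of $L_\beta$. The proof of Theorem 4.3 now applies with $\theta^+$ in place of $\theta$, since $\theta^+<\theta<\theta_J$.

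For necessity, repeat the proof of Theorem 4.1 with $m-1$ moves on $X$ and the map $R_{\hat\beta(u)}$ into $\mathbb R^D$. It gives a move $z$ with $\|R_{\hat\beta(u)}z\|\le Cn^{1-\theta^+}$. By (4) and (13), adding $z$ changes both $\hat\beta$ and $A/n$ by at most $Cn^{-\theta^+}$. ■

## V. EXAMPLES

The results in this section are analytical calculations. We report no experiments.

### A. Factorial designs

Suppose that there is a random ordered basis of patterns in which each member is uniformly distributed on $X$. A flat $F$ contains $d|F|/M$ members of this basis on average, so $|F|/\operatorname{rk}F\le M/d$. For a nonempty proper flat it follows that $(|F|-1)/\operatorname{rk}F<(M-1)/d$. The design is then balanced.

Such a basis exists for every main-effects design in which all combinations of values are allowed, whether the covariates are integer-valued or dummy-coded. Start from a uniform pattern. Change one covariate at a time, to one random other value if it is numerical and to each other level, in random order, if it is dummy-coded. Such a basis also exists for dummy-coded factorial designs with hierarchical interactions, because permutations of the levels act linearly and transitively on the patterns.

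For $p$ binary main effects we obtain $\theta=(2^p+p)/(p+1)$. This equals 4 in Example 1.

Now let all covariates be numerical, on a product grid with at least $d(d+3)$ values in each coordinate. By the Schwartz–Zippel lemma, a nonzero quadratic polynomial vanishes on at most a fraction $1/D$ of the grid, so Theorem 4.4 applies. For a single covariate, $h=2$, and $M\ge9$ values suffice. Storing $A$ then lowers the exponent from $(M+1)/2$ to $(M+1)/5$.

### B. An unbalanced design

Let a dose $1,\dots,k$ be recorded for exposed subjects, and let unexposed subjects have their own indicator:

$$X=\{(1,a,0):1\le a\le k\}\cup\{(1,0,1)\}.$$

For $k>3$, the exposed patterns attain the maximum in (1), and $\theta=(k+1)/2$. This exceeds $(m-1)/d=(k+3)/3$. A count of the possible statistics would therefore underestimate the precision needed.

### C. Non-homogeneous data

The kidney stone data of [17] exhibit Simpson's paradox. Here $M=d=2$ and $\theta=3/2$, and decoding from exact coefficients can be done by hand.

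The small-stone cell has count 357 and fitted success rates $27/29$ and $13/15$. Its treatment groups must have sizes $29a$ and $15b$, and $29a+15b=357$ forces $(a,b)=(3,18)$. The large-stone cell has count 343 and rates $192/263$ and $11/16$. The equation $263a+16b=343$ forces $(a,b)=(1,5)$.

Adding the recovered tables gives the pooled rates $273/350$ and $289/350$. These determine the pooled MLE, which is $(1.56,-0.29)$ to two decimals. Formula (2) gives $(1.49,-0.34)$.

## VI. DISCUSSION OF RELATED WORK

Lin and Xi [14] extend (2) to general estimating equations, and Zhou et al. [18] analyze it in growing dimension. Other one-pass methods keep polynomial approximate sufficient statistics [9], or generate pseudo-data that match shared summaries [13]. These methods are approximate, and they apply to continuous covariates, which ours does not. For discrete covariates it is well known that counts by pattern give exact results; see Wong et al. [16]. Our scheme saves no space over storing $\sigma(u)$. Theorems 4.3 and 4.4 show instead that, for the designs and tables they cover, the fitted model already encodes $\sigma(u)$ at essentially the same cost.

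Reconstruction from fitted models has been studied in data privacy. Kasiviswanathan, Rudelson, and Smith [10] recover a sensitive attribute from many regressions when the other attributes are known. Balle, Cherubin, and Hayes [2] recover one record when all the others are known. Gamarnik and Zadik [7] use lattice reduction to recover a discrete signal from very few precise linear measurements. That work shares our basic idea of trading precision for equations. Its measurement matrix is random and independent of the signal, whereas our matrix $L_{\hat\beta}$ has only $d$ parameters and is a function of the unknown table.

Our proofs draw on metric Diophantine approximation. Lemma 4.2 is a standard application of [11]. Aka, Breuillard, Rosenzweig, and de Saxcé [1] show that the largest ratio $\dim Z/r(Z)$ determines the Diophantine exponent of almost every matrix in a rationally defined family. The pigeonhole argument of Theorem 4.1 is the one used there, and it goes back to Dirichlet. An almost-everywhere theorem says nothing about the countable set of MLEs. The steps added here are the evaluation of the ratio for logistic regression, in Lemma 4.1 and Theorem 4.4, and the passage to MLEs of integer tables, in Lemma 4.4.

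Three other ideas are borrowed. The use of nondivergence to produce many lattice points near a manifold follows Beresnevich [3]. The chain of flats is a variant of the principal partition of a matroid [6]. The check bits are a form of Slepian–Wolf binning [15].

## VII. CONCLUSIONS

For a fixed integer design with an intercept, exact aggregation of logistic regression models requires and, for most tables, is achieved by $\theta\log_2n+O(1)$ bits per coefficient, given the count and boundedly many check bits. For balanced designs with varying cell size, the check bits are unnecessary and the coefficients form a code of optimal length. The same holds for the full ALCR under the condition of Theorem 4.4. In these cases, releasing a model and its sample size at this precision also releases the frequency of every covariate pattern.

We have not evaluated the additive constants, and we do not treat designs that grow with $n$ or sampling from one prescribed distribution. It remains open whether the check bits can be removed for each fixed count and for unbalanced designs.
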